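# The Cost of Learning with Partially Ordered String Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandlee et al. (2019) learn the most general forbidden factors of length at most $k$ from positive data whose segments are sets of features. Their algorithm takes exponential time in the worst case. We ask how far this can be improved when the inventory of segments is fixed, $k$ is part of the input, and factors are string-shaped. Under the Exponential Time Hypothesis (ETH), time polynomial in the input and output is possible exactly when the order relation is successor and no segment's features are contained in another's. For precedence with $\sigma\ge3$ segments fully specified by binary features, we achieve time $\sigma^k$ times a polynomial in the input and output, and the base $\sigma$ is optimal under the Strong ETH. Unconditionally, and for every inventory, we determine the exponential growth rate of the largest grammar that sparse data can force in each model.

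## 1 Introduction

Features let one constraint stand for many strings, but they also enlarge the space of constraints a learner must search. Chandlee et al. (2019) order this space by generality and traverse it from the bottom. Their algorithm, now called BUFIA, has been carried over to positive grammars (Payne, 2024) and autosegmental representations (Li, 2025). They expect sparse data to make the search short, and they leave open when it runs in polynomial time.

This paper studies what any algorithm for their problem can achieve. We fix an inventory of $\sigma\ge2$ segments, consider string-shaped factors, and let the length bound $k$ grow. A learner may be slow because the grammar is hard to find or because the grammar is large, and we treat these causes separately.

For the first cause, let $m$ be the sum of $k$, the size of the sample and the number of constraints returned. Call the inventory an *antichain* if no segment's features are contained in another's. We prove the following.

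| Model | Inventory | Achievable time | Impossible time |
|---|---|---|---|
| successor | antichain | $m^{O(1)}$ | |
| successor | any other | $m^{O(\sqrt{\log m/\log\log m})}$ | $m^{o(\sqrt{\log m/\log\log m})}$, under ETH |
| precedence | binary features, $\sigma\ge3$ | $\sigma^k m^{O(1)}$ | $(\sigma-\varepsilon)^k m^{O(1)}$, under Strong ETH |

Under ETH, no inventory allows time $m^{O(1)}$ with precedence.

For the second cause, our results are unconditional. With successor, we give an entropy formula for the growth rate of the largest grammar at each exponential sample size. With precedence, a constant number of words of length $O(k)$ forces a growth rate arbitrarily close to the largest possible for any sample.

Several lines of work are close to ours. Minimal absent patterns have long been related to hypergraph dualization (Mannila and Toivonen, 1997), including patterns with wildcards (Nourine and Petit, 2012). Dualization now has a lower bound under ETH (Kobayashi et al., 2026) and a matching algorithm (Elbassioni et al., 2026). The second row of the table rests on these two results; our contribution is to identify exactly which inventories inherit that complexity. For ordinary subsequences, Middendorf (1993) proved that finding a shortest common non-subsequence is NP-hard. We obtain the exact base of the exponential under the Strong ETH. Minimal absent subsequences of a single word can be exponentially numerous but are easy to list (Kosche et al., 2021; Manea et al., 2025).

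Section 2 fixes notation and Section 3 states the learning problem. Section 4 gives the algorithm, and Section 5 the lower bounds on time. Section 6 treats sparse data, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Inventories and Factors

Let $F$ be a finite set of *features*. An *inventory* is a family $\Sigma$ of $\sigma\ge2$ subsets of $F$, called *segments*. We write $\Sigma_{\max}$ for the inclusion-maximal segments and $\mu$ for their number. Thus $\Sigma$ is an antichain iff $\mu=\sigma$.

A *bundle* is a subset of some segment. Its *extension* is $\mathrm{ext}(X)=\{c\in\Sigma: X\subseteq c\}$. A bundle is *free* if no proper subset has the same extension (cf. Boulicaut et al., 2003). Let $\Phi$ be the set of free bundles, and let $\gamma=|\Phi|$.

**Definition 1 (Factors).** A *factor* is a finite sequence of bundles, and a *word* is a factor consisting of segments. A *placement* of a factor $P$ in $[\ell]=\{1,\dots,\ell\}$ is a strictly increasing map $\phi$ from its positions to $[\ell]$. In the *successor model* the image of $\phi$ must be an interval. In the *precedence model* it is unrestricted. We write $P\sqsubseteq Q$, and say that $P$ is *below* $Q$, if some placement of $P$ in $[|Q|]$ has $P_i\subseteq Q_{\phi(i)}$ for all $i$.

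These are the constraints used in the examples of Chandlee et al. Their formal definition also admits structures that are not linearly ordered, which we do not consider.

A *one-step generalization* of $P$ removes one feature from one position, or deletes one position. In the successor model, only the first or last position may be deleted. Every factor strictly below $P$ is below a one-step generalization of $P$.

**Definition 2 (Splitting number).** Let $\rho$ be the least positive integer with the following property. For every bundle $X$ that is not a segment, $\mathrm{ext}(X)$ is the union of the extensions of at most $\rho$ bundles strictly containing $X$.

Taking the segments in $\mathrm{ext}(X)$ shows that $\rho\le\sigma$.

### 2.2 Example: Speech Sounds and Capital Letters

An inventory is *binary* if its features come in pairs $+f,-f$ and every segment contains exactly one member of each pair. Not all combinations need occur. A binary inventory is an antichain. It has $\rho\le2$, since a bundle that is not a segment omits some pair and can be split on that pair.

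The capitalization model of Chandlee et al. is not an antichain, because the features of `a` are a proper subset of those of `A`. Adding a feature `lowercase` would make it one.

### 2.3 Elements of Complexity Theory

Algorithms are deterministic, logarithms are binary, and constants may depend on the inventory. ETH says that for some $\delta>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\delta n})$. The Strong ETH (SETH) says that for every $\delta<1$ there is a clause width for which SAT cannot be decided in time $O(2^{\delta n})$ (Impagliazzo and Paturi, 2001).

A *transversal* of a hypergraph is a vertex set meeting every edge. We use the following result.

**Proposition 1** (Elbassioni et al., 2026, Theorem 1.1). *Let $\mathcal A,\mathcal B$ be hypergraphs on the same vertices, of total size $N$. In time $N^{O(\sqrt{\log N/\log\log N})}$ one can decide whether the transversals of $\mathcal A$ are exactly the sets containing an edge of $\mathcal B$, and if not, find a set with just one of these two properties.*

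## 3 The Learning Problem

A *sample* is a finite nonempty set $D$ of words. Its size is $\|D\|=\sum_{d\in D}(|d|+1)$. A *grammar* is a set of factors of length at most $k$, and its language consists of the words above none of them. Given $D$ and $k$, Chandlee et al. ask for a grammar meeting three criteria.

1. Its language contains $D$.
2. Its language is contained in that of every grammar meeting (1).
3. Every member of every grammar meeting (1) and (2) is above one of its members.

A factor is *attested* if it is below a word of $D$. Let $G_k(D)$ be the set of minimal unattested factors of length at most $k$.

**Proposition 2.** *$G_k(D)$ meets the three criteria, and every grammar meeting them contains $G_k(D)$.*

*Proof.* A grammar meets (1) iff all its members are unattested. Each member of such a grammar is therefore above a member of $G_k(D)$, which gives (2) and (3) for $G_k(D)$. Now suppose $G'$ meets all three criteria and $g\in G_k(D)$. By (3), some $g'\in G'$ is below $g$. Since $g'$ is unattested, $g'=g$. ∎

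So the task is to compute $G_k(D)$. We put
$$m=\|D\|+k+|G_k(D)|,$$
and call time $m^{O(1)}$ *output-polynomial*.

BUFIA visits every attested factor of length at most $k$, so it is not output-polynomial for any inventory. For example, if $D=\{c^k\}$ with $c$ maximal, then $|G_k(D)|\le|F|$ while at least $2^k$ factors are attested.

## 4 An Output-Sensitive Learning Algorithm

Suppose a subset $G'\subseteq G_k(D)$ has been found. A factor is *covered* if it is above a member of $G'$. A *gap* is a factor of length at most $k$ that is neither attested nor covered. Then $G'=G_k(D)$ iff there is no gap.

> **Algorithm 1.** Start with $G'=\emptyset$. While there is a gap, take one, apply one-step generalizations for as long as it can be kept unattested, and add the result to $G'$.

Each round adds a new member of $G_k(D)$. Everything except finding a gap takes polynomial time. To find gaps we adapt the consensus method for prime implicants (Quine, 1955; see Crama and Hammer, 2011).

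**Definition 3 (Consensus).** Choose $\ell\le k$ and a list of at most $\rho$ members of $G'$, with repetition allowed. Choose a placement of each in $[\ell]$. In the precedence model, require the images to cover $[\ell]$. At each position take the union of the bundles placed there, and then overwrite one position with an arbitrary bundle. If the result is a factor, it is a *consensus* of $G'$.

In the successor model there are $m^{O(1)}$ such choices, since a placement is determined by its starting point. In the precedence model there are at most $(2^\rho-1)^k m^{O(1)}$, since the placements are determined by the nonempty set of list entries using each position.

**Proposition 3.** *If there is a gap, then some gap is a word or a consensus.*

*Proof.* Take a gap $P$ with as many feature occurrences as possible, and suppose it is not a word. Some $X=P_i$ is not a segment. Let $X_1,\dots,X_r$, with $r\le\rho$, split $X$ as in Definition 2. Let $P^j$ be $P$ with $X_j$ at position $i$.

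Each $P^j$ is unattested and has more features than $P$, so it is covered. Choose $g_j\in G'$ and a placement witnessing $g_j\sqsubseteq P^j$. Its image contains $i$, since otherwise $g_j\sqsubseteq P$.

Take the positionwise union of these placements and overwrite position $i$ with $X$. In the precedence model, also delete the positions lying in no image. The result is a consensus $Q\sqsubseteq P$. Since $P$ is not covered, neither is $Q$.

Suppose $Q\sqsubseteq d$ for some $d\in D$. The segment matched to $X$ lies in some $\mathrm{ext}(X_j)$. The same matching then gives $g_j\sqsubseteq d$, which is impossible. Hence $Q$ is a gap. ∎

**Theorem 1.** *For a fixed inventory, $G_k(D)$ can be computed in time*

*(a) $m^{O(1)}$ in the successor model, if the inventory is an antichain;*

*(b) $m^{O(\sqrt{\log m/\log\log m})}$ in the successor model, for any inventory;*

*(c) $\max(\sigma,2^\rho-1)^k\,m^{O(1)}$ in the precedence model. For binary inventories with $\sigma\ge3$ this is $\sigma^km^{O(1)}$.*

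*Proof.* It suffices to find a gap, or show that none exists, within each bound. For (c), test all words of length at most $k$ and every consensus, and apply Proposition 3.

For (a) and (b), call a word $uc$ a *candidate* if $c\in\Sigma$ and $u$ is a possibly empty substring of a sample word with $|u|<k$. There are at most $\sigma k\|D\|$ candidates.

(a) Over an antichain, a word is attested iff it is a substring of a sample word. If some word is a gap, its shortest unattested prefix is therefore both a gap and a candidate. By Proposition 3 it is enough to test every candidate and every consensus.

(b) Suppose $P\in G_k(D)\setminus G'$. Deleting its last position leaves an attested factor, so $P$ is below a candidate of the same length.

Fix a candidate $w$ of length $\ell$. The factors of length $\ell$ below $w$ correspond to the subsets of $U=\{(i,f):f\in w_i\}$. Such a factor is unattested iff it meets
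$$\{(i,f)\in U: f\notin v_i\}$$
for every substring $v$ of length $\ell$ in the sample. Let these sets form $\mathcal A$. The factor is covered iff it contains the subset of $U$ given by some occurrence in $w$ of a member of $G'$. Let these sets, at most $k|G'|$ of them, form $\mathcal B$.

Covered factors are unattested. So Proposition 1 finds a gap of length $\ell$ below $w$ if there is one. We apply it to every candidate. ∎

## 5 Lower Bounds on Time

### 5.1 Nested Segments

Two nested segments can encode any hypergraph. But if they differ in several features, a minimal transversal $T$ gives rise to exponentially many constraints in $|T|$. We therefore need hard hypergraphs whose minimal transversals are small.

The construction of Kobayashi et al. (2026) provides them. We follow the account of it in Mary (2026, Lemma 3.1) and include a proof. Put
$$t=\lceil (n/\log n)^{1/3}\rceil,\qquad \lambda=n^{2/3}(\log n)^{1/3}.$$

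**Proposition 4** (Kobayashi et al.). *From a 3-CNF formula on $n$ variables one can construct, in time $2^{O(\lambda)}$, a hypergraph whose $n^{O(t)}$ vertices are divided into groups, such that:*

*(i) the formula is satisfiable iff some minimal transversal has at most one vertex in each group;*

*(ii) every minimal transversal with two vertices in one group has size at most $2t$.*

*Proof.* Remove repeated clauses and choose a prime $q$ between $9n^3$ and $18n^3$. Divide the variables into $r=\lceil n/\lfloor t\log q\rfloor\rceil$ parts of size at most $t\log q$. Let the group $V_j$ consist of the assignments to part $j$. Since $|V_j|\le q^t$, we can label its vertices $v$ with distinct polynomials $p_v$ over $\mathbb F_q$ of degree less than $t$.

The *base edges* are the groups and, for each clause, the set of vertices that satisfy it. There are at most $q$ base edges, so index them as $E_x$ by distinct $x\in\mathbb F_q$. The edges of the hypergraph are
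$$E_x\cup\bigcup_{j=1}^r\{v\in V_j:p_v(x)\ne y_j\},$$
for every index $x$ and every $y\in\mathbb F_q^r$. There are at most $q^{r+1}=2^{O(\lambda)}$ of them.

A set $T$ meets all edges with index $x$ iff it meets $E_x$ or contains two vertices of one group whose labels differ at $x$. So a set with at most one vertex per group is a transversal iff it meets all base edges, that is, iff it describes a satisfying assignment. This gives (i).

Suppose a transversal contains two vertices of one group. Their labels agree at no more than $t-1$ indices, and the pair takes care of all other indices. Each remaining index is taken care of by at most two vertices of the transversal. This gives (ii). ∎

**Theorem 2.** *Assume ETH, and fix an inventory that is not an antichain. In neither model can $G_k(D)$ be computed in time $m^{o(\sqrt{\log m/\log\log m})}$.*

*Proof.* Let $a\subsetneq b$ be segments. Identify the vertices of the hypergraph in Proposition 4 with $[k]$. For each edge $E$, let $d_E$ be the word of length $k$ with $a$ at the positions in $E$ and $b$ elsewhere. Let $D$ consist of these words and $b^{k-1}$.

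A factor with a feature $f\notin b$ is above the unattested one-position factor $\{f\}$. Such factors contribute at most $|F|$ members to $G_k(D)$.

Now let $P$ use only features of $b$. If $|P|<k$, it is attested. If $|P|=k$, it is unattested iff $\{i:P_i\not\subseteq a\}$ is a transversal. The remaining members of $G_k(D)$ are therefore obtained as follows: choose a minimal transversal, put one feature of $b\setminus a$ at each of its positions, and leave the other positions empty. This holds in both models. By (i), satisfiability can be read off from $G_k(D)$.

If the formula is unsatisfiable, (i) and (ii) give
$$|G_k(D)|\le|F|+(k|F|+1)^{2t}=2^{O(t^2\log n)}=2^{O(\lambda)}.$$
Hence $m=2^{O(\lambda)}$. Since $\lambda^{3/2}/\sqrt{\log\lambda}=\Theta(n)$, an algorithm with the stated bound halts in $2^{o(n)}$ steps.

For any $\delta>0$, run it for $2^{\delta n}$ steps. If it halts, read off the answer, and otherwise report that the formula is satisfiable. This is correct for all large $n$. As $\delta$ is arbitrary, it contradicts ETH. ∎

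### 5.2 Long-Distance Constraints

Subsequences have no fixed alignment, and reserving a segment as a separator would lower the base of the exponential. Instead, the next construction uses the sample to fix how often each segment occurs. The occurrences of one segment then supply the alignment while still carrying information.

**Theorem 3.** *Fix an inventory with $\mu\ge2$ maximal segments and a real number $1\le\tau<\mu$. Under SETH, $G_k(D)$ cannot be computed in time $\tau^km^{O(1)}$ in the precedence model.*

*Proof.* All words constructed below are over $\Sigma_{\max}$, where $\sqsubseteq$ is the ordinary subsequence relation. Every factor of length at most $k$ is below a word of $\Sigma_{\max}^k$. So $G_k(D)$ is nonempty iff some word of $\Sigma_{\max}^k$ is unattested.

Fix $a\in\Sigma_{\max}$ and an integer $p\ge2$, and put $\ell=\mu p$. A *block* is a word that ends in $a$ and has exactly $p$ occurrences of $a$. Let $C$ be the set of blocks in which every maximal segment occurs exactly $p$ times. Then $|C|\ge\mu^{\ell-1}/(\ell+1)^\mu$. Putting $\beta=\lfloor\log|C|\rfloor$, we have $\beta/\ell\to\log\mu$ as $p\to\infty$. Choose $p$ so that $\ell\log\tau<\beta$, and fix a surjection $C\to\{0,1\}^\beta$.

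Take a CNF formula of any fixed clause width on $n$ variables. Divide the variables into $r=\lceil n/\beta\rceil$ parts of size at most $\beta$, and put $k=r\ell$. Each word of $C^r$ now encodes an assignment, and every assignment is encoded.

For $c\in\Sigma_{\max}$, let $U_c$ be a list of the other maximal segments, repeated $k$ times. For $J\subseteq[r]$ and blocks $y=(y_j)_{j\in J}$, define
$$d(J,y)=y_1\cdots y_r\,U_a,\qquad\text{where } y_j=(U_a\,a)^p\text{ for } j\notin J .$$
The sample has three kinds of words:

1. $(U_c\,c)^{rp-1}U_c$ for every $c\in\Sigma_{\max}$;
2. $d(\{j\},y)$ for every $j$ and every block $y\notin C$ of length at most $\ell$;
3. for every clause, with $J$ the set of parts containing its variables, $d(J,y)$ for every $y\in C^J$ whose encoded values falsify the clause.

Its size is polynomial in $n$.

Let $w\in\Sigma_{\max}^k$. It is below no word of the first kind iff every maximal segment occurs in it at least $rp$ times, and hence exactly $rp$ times. In that case $w=z_1\cdots z_rz$, where the $z_j$ are blocks and $z$ has no $a$.

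Both $w$ and $d(J,y)$ then have $rp$ occurrences of $a$, and an embedding must match these in order. Consequently
$$w\sqsubseteq d(J,y)\iff z_j\sqsubseteq y_j\ \text{ for all } j\in J .$$

If $w$ is also below no word of the second kind, each $z_j$ is in $C$ or is longer than $\ell$. Since $|w|=r\ell$, this forces $w\in C^r$. Conversely, no word of $C^r$ is below a word of the first two kinds. Finally, a word of $C^r$ is below a word of the third kind iff its assignment falsifies a clause.

Thus $G_k(D)=\emptyset$ iff the formula is unsatisfiable. Run the supposed algorithm for the time it is allowed when the output is empty, and check whether it has halted with empty output. This decides satisfiability in time
$$\tau^kn^{O(1)}=2^{(\ell\log\tau/\beta)\,n}\,n^{O(1)}.$$
The coefficient $\ell\log\tau/\beta$ is less than $1$ and does not depend on the clause width. This contradicts SETH. ∎

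For binary inventories $\mu=\sigma$, so Theorem 3 matches Theorem 1(c) whenever $\sigma\ge3$.

**Corollary 1.** *Assume ETH, and fix an inventory and one of the two models. Then $G_k(D)$ is computable in output-polynomial time iff the model is successor and the inventory is an antichain.*

*Proof.* Theorems 1(a) and 2 leave only antichains with precedence. There $\mu\ge2$, and the construction in Theorem 3 with $p=2$ turns an output-polynomial algorithm into a polynomial algorithm for 3-SAT. ∎

## 6 Sparse Data and Grammar Size

### 6.1 The Successor Model

Let $H$ denote Shannon entropy. For $\alpha>0$ define
$$R(\alpha)=\max_{(X,A)}\ \min\{H(X),\ \alpha+H(X\mid A)\}.$$
The maximum is over jointly distributed $X\in\Phi$ and $A\in\Sigma$ with $X\subseteq A$. Let $\gamma_0$ be the largest number of free bundles inside one segment. Some feature distinguishes two segments, so $\gamma\ge\gamma_0\ge2$.

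We use the standard estimates for types, meaning empirical distributions (Csiszár and Körner, 2011). Suppose $(X,A)$ is a joint type for length $\ell$. There are $2^{\ell H(X)}$ sequences of the type of $X$, up to a polynomial factor. Given a sequence of the type of $A$, there are $2^{\ell H(X\mid A)}$ sequences having the joint type with it, again up to a polynomial factor. Both exponentials are upper bounds.

The construction below extends the symmetric functions with many prime implicants (see Chandra and Markowsky, 1978) and their blockwise products (Talebanfard, 2016). We combine these with a random covering, as in rate-distortion theory.

**Theorem 4.** *Fix an inventory and $\alpha>0$. In the successor model,*
$$\max_{\|D\|\le2^{\alpha k}}|G_k(D)|=2^{(R(\alpha)+o(1))k}.$$
*The same formula gives the largest number of attested factors of length at most $k$ with all bundles free. Moreover, for each $0<\varepsilon<1$ and all large $k$, some sample of size $O(k^2)$ has $|G_k(D)|\ge(\gamma_0-\varepsilon)^k$.*

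*Proof.* *Upper bound.* An attested $P\in\Phi^j$ with $j\le k$ is below one of at most $\|D\|$ sample substrings $v$ of length $j$. There are polynomially many joint types of $(P,v)$. Each accounts for at most
$$\min\{2^{jH(X)},\ \|D\|\,2^{jH(X\mid A)}\}\le2^{kR(\alpha)}$$
factors $P$.

Whether a factor is attested depends only on the extensions of its bundles. So members of $G_k(D)$ use only free bundles. Each is an attested factor followed by one bundle, so $|G_k(D)|$ is at most $\gamma$ times the count above. It remains to bound $|G_k(D)|$ from below.

*Lower bound.* Fix an admissible $(X,A)$ with rational probabilities and a common denominator $\ell$. Let $\mathcal T\subseteq\Phi^\ell$ and $\mathcal W\subseteq\Sigma^\ell$ be the sequences of the types of $X$ and $A$. In every $B\in\mathcal T$, exactly $n_c=\ell\Pr[X\subseteq c]$ positions have $c$ in their extension.

Call $u\in\Sigma^\ell$ *heavy* if some $c$ occurs in it more than $n_c$ times. Two facts follow.

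- No $B\in\mathcal T$ is below a heavy word.
- Removing any feature from $B\in\mathcal T$ gives a factor below a heavy word. Indeed, the affected bundle was free, so its extension gains some segment $c$. There are now $n_c+1$ positions that can be filled with $c$.

Put $r=\lfloor k/\ell\rfloor$. For $w\in\mathcal W^r$, let $D_w$ contain the prefix and the suffix of $w$ of length $r\ell-1$, together with all words obtained by replacing one of the $r$ blocks of $w$ with a heavy word. For fixed $\ell$ we have $\|D_w\|=O(k^2)$.

Let $D=\bigcup_{w\in Z}D_w$ for a nonempty $Z\subseteq\mathcal W^r$. By the first fact, every $P\in\mathcal T^r$ is unattested. If $P\sqsubseteq w$ for some $w\in Z$, then all its one-step generalizations are attested: deletions by the prefix and suffix, and feature removals by the second fact. So every such $P$ lies in $G_k(D)$.

Fix $0<\alpha'<\alpha$, and form $Z$ from $M=\lfloor2^{\alpha'k}\rfloor$ independent uniform draws. Then $\|D\|\le2^{\alpha k}$ for large $k$. Every word of $\mathcal W$ is above the same number $\nu$ of members of $\mathcal T$. By symmetry, each $P\in\mathcal T^r$ is below one draw with probability $\theta=(\nu/|\mathcal T|)^r$. Some choice of $Z$ therefore gives
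$$|G_k(D)|\ \ge\ |\mathcal T|^r\bigl(1-(1-\theta)^M\bigr)\ \ge\ \tfrac12\min\{|\mathcal T|^r,\ M\nu^r\}.$$
Here $\log|\mathcal T|\ge\ell H(X)-O(\log\ell)$ and $\log\nu\ge\ell H(X\mid A)-O(\log\ell)$. Let $k\to\infty$ and then $\ell\to\infty$. Finally let $\alpha'\to\alpha$ and let $(X,A)$ approach a maximizer. This proves the formula.

For the last claim, let $A$ be a constant segment containing $\gamma_0$ free bundles, and let $X$ be uniform on them. Take $M=1$ and $\ell$ a sufficiently large constant. ∎

### 6.2 Example: Independent Binary Features

Let $\Sigma$ contain all $2^n$ combinations of $n$ binary features. All $3^n$ bundles are free.

Suppose $X$ specifies a fraction $p$ of the $n$ features on average, and let $h$ be binary entropy. Subadditivity and concavity give $H(X)\le n(h(p)+p)$ and $H(X\mid A)\le nh(p)$. Both are equalities when $A$ is uniform and $X$ keeps each value independently with probability $p$. With $x=\alpha/n$, maximizing over $p$ yields
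$$\frac{R(\alpha)}n=\begin{cases}1+x,& x\le 1/2,\\ x+h(x),&1/2\le x\le 2/3,\\ \log3,& x\ge 2/3.\end{cases}$$

So at each such sample size, the worst-case number of attested factors BUFIA visits agrees with the worst-case size of its output, up to a factor $2^{o(k)}$.

The samples of size $O(k^2)$ are sparse in the sense of Chandlee et al.: they attest only $O(k^32^{nk})$ of more than $3^{nk}$ factors. Yet they force $(2^n-\varepsilon)^k$ constraints, each of length nearly $k$ and each specifying half of its possible feature values. Sparsity alone does not keep constraints low in the order.

### 6.3 The Precedence Model

With precedence, a bounded number of periodic words is already nearly as bad as any sample. Discarding redundant constraints, as Rawski (2021) proposes, does not prevent exponential size.

**Theorem 5.** *Fix an inventory and $0<\varepsilon<1$. There is a constant $\kappa$ such that, for all large $k$, each of the following holds in the precedence model for some sample of at most $\kappa$ words of length at most $\kappa k$:*

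*(a) $|G_k(D)|\ge(\gamma-\varepsilon)^k$;*

*(b) every grammar meeting criteria (1) and (2) has at least $(\sigma-\varepsilon)^k$ members.*

Neither base can be increased. Members of $G_k(D)$ use only free bundles, and the unattested words of length at most $k$ always form a grammar meeting (1) and (2).

*Proof.* Let $\Psi=\Phi$ for (a) and $\Psi=\Sigma$ for (b). For each maximal segment $c$, the set $\Psi$ contains a bundle with extension $\{c\}$. Let $S$ list one such bundle for each $c$. Call a position of a factor a *$c$-position* if its extension is $\{c\}$.

For a constant $\ell$, put $r=\lfloor(k-\mu)/(\ell+\mu)\rfloor$, which is positive for large $k$. Consider the factors
$$\mathcal P=S\,(\Psi^\ell S)^r .$$
A *mutant* of $P$ is obtained by deleting one position $i$, or by replacing $P_i$ with a segment $e\notin\mathrm{ext}(P_i)$. We will make many members of $\mathcal P$ unattested while all their mutants are attested.

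A *probe* is a pair $(c,u)$, where $c$ is maximal and $u$ is a word of length at most $2(\ell+\mu)$ that avoids $c$ and contains every other maximal segment. The number $\kappa_0$ of probes does not depend on $k$.

For a given probe, put $W_t=u(cu)^t$, and let $\mathrm{cost}(P)$ be the least $t\ge0$ with $P\sqsubseteq W_t$. This is at most $|P|$, since $cu$ contains all maximal segments. A $c$-position must be matched to a $c$, and cutting $W_t$ at a $c$ leaves $W_{t'}$ and $W_{t''}$ with $t'+1+t''=t$. Hence
$$\mathrm{cost}(QXQ')=\mathrm{cost}(Q)+1+\mathrm{cost}(Q')\quad\text{whenever }\mathrm{ext}(X)=\{c\}.\tag{$*$}$$

*Claim. For every $P\in\mathcal P$ and every mutant $P'$ of $P$, some probe has $\mathrm{cost}(P')<\mathrm{cost}(P)$.*

Let $i$ be the changed position. Some copy of $S$ lies strictly on one side of $i$, and by symmetry we take this to be the left. Call a maximal segment *eligible* if it differs from the substituted segment $e$. For a deletion, all maximal segments are eligible. An eligible segment exists, because $\mathrm{ext}(P_i)$ contains a maximal segment.

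Choose the eligible $c$ whose last $c$-position before $i$ is farthest from $i$. Let $I$ be the maximal interval containing $i$ and no $c$-position other than possibly $i$. The spacing of the copies of $S$ gives $|I|<2(\ell+\mu)$. Let $Q$ and $Q'$ be the parts of $P$ and $P'$ corresponding to $I$.

Form a word $u$ by replacing each bundle of $Q'$ with a segment other than $c$ in its extension, keeping $e$ at a substituted position. By the choice of $c$, every other eligible $c'$ has a $c'$-position in $I$ before $i$, and so occurs in $u$. An ineligible maximal segment is $e$, which also occurs in $u$. Thus $(c,u)$ is a probe, and $\mathrm{cost}(Q')=0$.

On the other hand $Q\not\sqsubseteq u$. For a deletion $Q$ is too long, and for a substitution the lengths agree but $P_i\not\subseteq e$. So $\mathrm{cost}(Q)\ge1$. On each side, $I$ is flanked by a $c$-position or by an end of $P$. The claim now follows from $(*)$.

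All costs of members of $\mathcal P$ lie between $1$ and $k$. By the pigeonhole principle, some $\mathcal P'\subseteq\mathcal P$ with
$$|\mathcal P'|\ge|\Psi|^{\ell r}/k^{\kappa_0}$$
has a common cost $t(c,u)$ for each probe. Let $D$ contain the word $u(cu)^{t(c,u)-1}$ for each probe. It has at most $\kappa_0$ words, each of length $O(k)$.

Every $P\in\mathcal P'$ is unattested, and by the claim all its mutants are attested. For $\ell$ sufficiently large and then all large $k$, we have $|\mathcal P'|\ge(|\Psi|-\varepsilon)^k$.

For (a), removing a feature from a free bundle enlarges its extension. Every one-step generalization of $P\in\mathcal P'$ is therefore below a mutant. Thus $\mathcal P'\subseteq G_k(D)$.

For (b), each $P\in\mathcal P'$ is an unattested word of length at most $k$. By Proposition 2, a grammar meeting (1) and (2) excludes $P$, so it contains an unattested $g\sqsubseteq P$. Since $g$ is below no mutant, $|g|=|P|$ and $\mathrm{ext}(g_i)=\mathrm{ext}(P_i)$ for all $i$. A segment is the least member of its own extension, so $g$ determines $P$. The grammar therefore has at least $|\mathcal P'|$ members. ∎

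## 7 Conclusion

We considered fixed inventories and string-shaped factors of growing length. In this setting no inventory permits learning in time polynomial in the sample and $k$ alone, because small samples force exponentially large grammars in both models.

Once the size of the grammar is counted, BUFIA can be improved to polynomial time for successor constraints over an antichain, which includes every fully specified binary feature system. Under ETH this is the only such case. A single pair of nested segments, such as `a` and `A`, rules it out.

With precedence, the optimal base under SETH is $\sigma$ for every antichain with $2^\rho-1\le\sigma$. We have not determined the optimal base for the remaining inventories.

## References

- J.-F. Boulicaut, A. Bykowski and C. Rigotti. 2003. Free-sets: a condensed representation of Boolean data for the approximation of frequency queries. *Data Mining and Knowledge Discovery* 7.
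- J. Chandlee, R. Eyraud, J. Heinz, A. Jardine and J. Rawski. 2019. Learning with partially ordered representations. arXiv:1906.07886.
- A. K. Chandra and G. Markowsky. 1978. On the number of prime implicants. *Discrete Mathematics* 24.
- Y. Crama and P. L. Hammer. 2011. *Boolean Functions: Theory, Algorithms, and Applications*. Cambridge University Press.
- I. Csiszár and J. Körner. 2011. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd edition. Cambridge University Press.
- K. Elbassioni, R. Gajjala and S. Ray. 2026. Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. arXiv:2612.11633.
- R. Impagliazzo and R. Paturi. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62.
- Y. Kobayashi, K. Kurita and K. Wasa. 2026. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473.
- M. Kosche, T. Koß, F. Manea and S. Siemer. 2021. Absent subsequences in words. arXiv:2108.13968.
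- H. Li. 2025. Learning tonotactic patterns over autosegmental representations. *Proceedings of the Annual Meetings on Phonology*.
- F. Manea, T. Ringleb, S. Siemer and M. Winkler. 2025. Efficiently finding all minimal and shortest absent subsequences in a string. arXiv:2504.21471.
- H. Mannila and H. Toivonen. 1997. Levelwise search and borders of theories in knowledge discovery. *Data Mining and Knowledge Discovery* 1.
- A. Mary. 2026. Lower bounds for minimal-transversal enumeration of bounded-dimension hypergraphs and the maximum minimal hitting set problem. arXiv:2610.28012.
- M. Middendorf. 1993. The shortest common nonsubsequence problem is NP-complete. *Theoretical Computer Science* 108.
- L. Nourine and J.-M. Petit. 2012. Extending set-based dualization: application to pattern mining. *Proceedings of ECAI*.
- S. Payne. 2024. A generalized algorithm for learning positive and negative grammars with unconventional string models. *Proceedings of SCiL*.
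- W. V. Quine. 1955. A way to simplify truth functions. *American Mathematical Monthly* 62.
- J. Rawski. 2021. *Structure and Learning in Natural Language*. PhD thesis, Stony Brook University.
- N. Talebanfard. 2016. On the structure and the number of prime implicants of 2-CNFs. *Discrete Applied Mathematics* 200. arXiv:1408.2662.
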